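\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\suc}{\operatorname{succ}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Counting hard phases in stochastic block models\\ with vertex labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the two-community stochastic block model in which every vertex carries a label whose distribution depends on its community. Local belief propagation is known to be asymptotically optimal when a function $G$ of the model parameters has a unique fixed point. We show that with $m$ label values $G$ has at most $2m+1$ fixed points, and that this bound is attained. For informative labels, the same holds for the exact distributional recursion at every large enough fixed degree. The case $m=1$ proves a conjecture of Caltagirone, Lelarge and Miolane. Labels can create $m$ separate hard phases, and revealing more spins can destroy and restore the optimality of belief propagation arbitrarily often. Finally, for a small community we find the exact trade-off between label information and signal strength: suitable labels bring belief propagation to the information-theoretic limit if and only if they carry at least half of the entropy of the spins.
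\end{abstract}

\section{Introduction}
The vertices of a network usually come with attributes, and these can be combined with the edges to find communities. Attributes can only improve the best achievable accuracy. Their effect on the computational difficulty of reaching that accuracy is less clear, and it is the subject of this paper.

We work in the sparse stochastic block model (SBM) with two communities. When the communities have equal size, they can be detected efficiently above the Kesten-Stigum threshold, and not at all below it~\cite{mas,mns1,mns2}. When one community is much smaller, there is a range of parameters where exhaustive search succeeds and belief propagation (BP) fails~\cite{clm,lm}. Following~\cite{dkmz}, we call a range where BP is less accurate than the optimal estimator a hard phase. Hard phases arise when the recursion that describes BP has several fixed points.

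Stegehuis and Massouli\'e~\cite{sm} added vertex labels with arbitrary distributions. They showed that for large degrees BP is described by a scalar function $G$, and is optimal if $G$ has one fixed point. In their numerical examples $G$ has up to three fixed points, and the extra ones disappear as the labels improve. They leave open how many fixed points there can be. Even without labels, the statement that there are at most three was posed as a conjecture~\cite[Conjecture 6]{clm}.

Later work concerns uniqueness. For equal communities and symmetric labels, Yu and Polyanskiy~\cite{yp} proved uniqueness at every degree, after partial results in~\cite{mx,acgp}. Gu and Polyanskiy~\cite{gp} treated several equal communities with a strong or very weak signal. Without labels, Liu and Ning~\cite{ln} found the community sizes for which the Kesten-Stigum bound is tight at large degree. Phase diagrams with more than three fixed points are known in other models~\cite{mmu,rsz}. We know of no published bound on the number of fixed points for unequal communities with general labels.

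\paragraph*{Our contribution}
We determine how complicated labels can make the phase diagram, and how much they can help BP.
\begin{itemize}
\item With $m$ label values, $G$ has at most $2m+1$ fixed points, for all community sizes and label distributions. For informative labels the bound also holds for the exact recursion at large fixed degree. As a special case we prove the conjecture of~\cite{clm}.
\item The bound is attained. Labels can create $m$ hard phases, separated by parameters at which BP is exactly optimal.
\item Optimality of BP is not monotone in the label information. It can be lost and regained any number of times as more spins are revealed.
\item For a small community, we compute the weakest signal that BP needs and the weakest signal that any estimator needs, given the amount of label information. They coincide exactly when the labels carry at least half of the entropy of the spins.
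\end{itemize}

The following example shows where additional fixed points come from. It is made rigorous in Section~\ref{sec:sharp}.

\begin{example}
Let $N$ be large. Half of the vertices of a small community have label 1, and the other half have label 2. Given its label, the log-odds that a vertex belongs to the community are $-N/2$ and $-3N/2$ respectively. Choose the edge probabilities such that, once a fraction $f$ of the community is known, the edges to these vertices add about $2fN$ to the log-odds of every member.

If $f=0$, no vertex is identified. If $f=1/2$, the gain $N$ identifies exactly the members with label 1. If $f=1$, the gain $2N$ identifies all members. Thus three states reproduce themselves, and two unstable states separate them. This gives five fixed points with two labels.
\end{example}

\paragraph*{Notation}
We write $\varphi_t$ for the $\mathcal N(0,t)$ density, $M_j(P)$ for the $j$th moment of a measure $P$, and $\E_+$ for expectation given that a spin equals $+$. Entropies are in nats. Zeros of functions are counted with multiplicity. An event holds w.h.p.\ if its probability tends to one as $n\to\infty$.

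\subsection{Model}
Each of $n$ vertices has an independent spin $\sigma_i\in\{+,-\}$, equal to $+$ with probability $p\in(0,1)$. Given the spins, edges appear independently, with probability $da/n$ inside community $+$, $dc/n$ inside community $-$, and $db/n$ between them. As in~\cite{clm,sm} we assume that
\begin{equation}\label{eq:deg}
pa+(1-p)b=pb+(1-p)c=1 .
\end{equation}
Put $v=p(1-p)$ and $\varepsilon=1-b$. Let $\tau_i$ equal $\tau_+=(1-p)/\sqrt v$ or $\tau_-=-p/\sqrt v$ according to $\sigma_i$. Then the edge $\{i,j\}$ has probability $d(1+\varepsilon\tau_i\tau_j)/n$. The signal strength is $\lambda=d\varepsilon^2$. When we let $d$ grow with $\lambda$ fixed, we take $\varepsilon=\sqrt{\lambda/d}$.

Vertex $i$ also has an observed label $L_i$ from a finite set, drawn independently from $\mu$ if $\sigma_i=+$ and from $\nu$ otherwise. The log-odds of spin $+$ given label $\ell$ are
\[
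x_\ell=\log\frac{p\mu(\ell)}{(1-p)\nu(\ell)} .
\]
We call $\ell$ \emph{revealing} if $x_\ell=\pm\infty$, and \emph{noisy} otherwise. Let $m$ be the number of distinct values of $|x_\ell|$ among the noisy labels. Thus $m$ is at most the number of labels, and $m=1$ in the model without labels.

The success probability of an estimator $T$ is
\[
P_{succ}(T)=\frac1n\sum_i\big(\mathbb P(T_i=+\mid\sigma_i=+)+\mathbb P(T_i=-\mid\sigma_i=-)-1\big),
\]
and $T^{opt}$ denotes an estimator that maximizes it.

\subsection{Labeled Galton-Watson trees}
The neighborhood of a vertex converges to a labeled Galton-Watson tree with Poisson$(d)$ offspring. An observation about the root is summarized by the belief $z=\E[\tau\mid\text{observation}]$. Its law $P$ is a mean-zero probability measure on $[\tau_-,\tau_+]$. Given $\tau$, the belief has law $(1+\tau z)P(\dd z)$.

Let $\zeta$ be a finite mean-zero measure on $[\tau_-,\tau_+]$. Suppose that we observe the label of the root and a Poisson process with intensity $(1+\tau u)\zeta(\dd u)$, and let $\mathcal E(\zeta)$ be the law of the resulting belief. If the beliefs of the children have law $P$, then the belief of the root has law
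\[
\mathcal B(P)=\mathcal E(d\cdot P_\varepsilon),
\]
where $P_\varepsilon$ is the law of $\varepsilon z$ under $P$. The map $\mathcal B$ is weakly continuous. It preserves the convex order, because more information about the children gives more information about the root. Hence its iterates from $\delta_0$ and from the law of $\tau$ converge to fixed points $P^{\min}$ and $P^{\max}$, and every fixed point lies between these two.

\subsection{Local belief propagation}
Local BP of depth $t$ computes the posterior of a spin from the labeled neighborhood of radius $t$, and then takes the Bayes decision for the performance measure in use. It is asymptotically the best algorithm that sees only this neighborhood. As $n\to\infty$ and then $t\to\infty$, its success probability tends to $\suc(P^{\min})$, where $\suc(P)=\int|z|\,\dd P/(2\sqrt v)$. Revealing the spins at distance $t$ gives the standard bounds (see~\cite{mx} and~\cite[proof of Theorem 1]{sm})
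\begin{equation}\label{eq:sandwich}
\suc(P^{\min})\le\liminf_{n}P_{succ}(T^{opt})\le\limsup_{n}P_{succ}(T^{opt})\le\suc(P^{\max}).
\end{equation}
We call BP \emph{optimal} if the first three terms are equal, and \emph{suboptimal} if the first inequality is strict. So BP is optimal whenever $\mathcal B$ has one fixed point.

To describe large degrees, let $Y_\alpha\sim\mathcal N(\pm\alpha/2,\alpha)$ given $\sigma=\pm$, conditionally independent of the label $L$. Put $X_\alpha=\mathbb P(\sigma=+\mid L,Y_\alpha)$. The function $G$ of~\cite{sm} can be written as
\begin{equation}\label{eq:G}
G(\alpha)=\frac{\lambda}{v^2}\Var(X_\alpha)=B\,(\E_+X_\alpha-p),\qquad B=\frac{\lambda}{p(1-p)^2}.
\end{equation}
It is nondecreasing and at most $\lambda/v$. Let $\alpha_0=0$ and $\alpha_{t+1}=G(\alpha_t)$. As $n\to\infty$ and then $d\to\infty$, the posterior computed at depth $t$ converges in law to $X_{\alpha_t}$~\cite{sm}. The limit $\alpha_\infty$ of this sequence is the smallest fixed point of $G$.

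We write $\suc(\alpha)$ for the best success probability based on $(L,Y_\alpha)$. Its derivative is the sum of $\frac12\mu(\ell)\varphi_\alpha\big(\log\frac{\mu(\ell)}{\nu(\ell)}+\frac\alpha2\big)$ over the noisy labels, so it is strictly increasing when $m\ge1$.

\section{Fixed points and hard phases of belief propagation}
Our main result bounds the number of fixed points by the number of labels.

\begin{theorem}\label{thm:count}
Let $m\ge1$ and $\lambda>0$.
\begin{enumerate}
\item[(i)] $G''$ has at most $2m-1$ zeros in $(0,\infty)$, and $G$ has at most $2m+1$ fixed points.
\item[(ii)] If $\mu\ne\nu$, the values of $\lambda$ for which $G$ has several fixed points form at most $m$ intervals.
\item[(iii)] If $\mu\neq\nu$, there is $d_0=d_0(p,\mu,\nu)$ such that $\mathcal B$ has at most $2m+1$ fixed points for all $d\ge d_0$ and all $a,b,c\ge0$ satisfying~\eqref{eq:deg}.
\end{enumerate}
\end{theorem}

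These bounds cannot be improved, and the additional fixed points produce hard phases.

\begin{theorem}\label{thm:sharp}
Let $m\ge2$.
\begin{enumerate}
\item[(i)] There are $p$, $\lambda$ and distributions $\mu,\nu$ on $m$ labels such that $G$ has exactly $2m+1$ fixed points, and so has $\mathcal B$ for all large $d$.
\item[(ii)] There are $p$, distributions $\mu,\nu$ with $m$ noisy labels, and $\lambda_0<\dots<\lambda_{2m}$ such that, for all large $d$, BP is optimal at $\lambda_j$ for even $j$ and suboptimal for odd $j$.
\item[(iii)] There are $p$, $\lambda$ and label distributions $(\mu_j,\nu_j)$, $0\le j\le2m$, each obtained from the previous one by revealing the spins of further vertices, such that for all large $d$, BP is optimal for even $j$ and suboptimal for odd $j$.
\end{enumerate}
\end{theorem}

We next ask how much labels can help. Let $p\to0$ with $\lambda=\Lambda p\log(1/p)$. The label set and the label distributions may depend on $p$, subject to
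\begin{equation}\label{eq:eta}
H(\sigma\mid L)/H(\sigma)\to\eta\in(0,1).
\end{equation}
An estimator \emph{finds the community} if its expected fraction of misclassified vertices is $o(p)$. Here we let $n\to\infty$, then $d\to\infty$, then (for BP) $t\to\infty$, and finally $p\to0$. Let $\Lambda_{opt}(\eta)$ be the infimum of the $\Lambda$ for which some estimator finds the community, for some labels satisfying~\eqref{eq:eta}. Define $\Lambda_{BP}(\eta)$ in the same way for BP.

\begin{theorem}\label{thm:half}
For all $\eta\in(0,1)$,
\[
\Lambda_{opt}(\eta)=4\eta,\qquad
\Lambda_{BP}(\eta)=\begin{cases}4\eta,&\eta\le1/2,\\ 1/(1-\eta),&\eta\ge1/2.\end{cases}
\]
In particular, the two thresholds agree if and only if $\eta\le1/2$. If $\eta<1/2$ and $\mu$ must be supported on at most $k\ge2$ labels, the threshold for BP is $4\eta k/(k-1)$.
\end{theorem}

We discuss some consequences before turning to the proofs.

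\paragraph{The model without labels}
Theorem~\ref{thm:count} gives the shape of $G$, and with it all parts of~\cite[Conjecture 6]{clm}. The absence of a positive fixed point for $v>1/6$ and $\lambda\le1$ was obtained in~\cite{ln}.

\begin{corollary}\label{cor:clm}
Let $\mu=\nu$, so that $G(0)=0$. If $\lambda>1$, then $0$ is unstable and there is exactly one positive fixed point, which is stable. If $\lambda\le1$ and $v\ge1/6$, there is none. If $v<1/6$, there is $\lambda_{sp}\in(0,1)$ such that there is no positive fixed point for $\lambda<\lambda_{sp}$ and there are exactly two for $\lambda_{sp}<\lambda<1$. In the last case $0$ and the larger one are stable, and the smaller one is unstable.
\end{corollary}

\paragraph{Special label distributions}
If a fraction of the spins is revealed, then $m=1$, and there are at most three fixed points for every $p$ and every revealed fraction. Binary noisy labels give at most five. Theorem~\ref{thm:count}(i) bounds the number of intersections of $G$ with any line. It therefore also covers the recursion for communities with unequal average degrees in~\cite{mx2}, where a constant is added to $G$.

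\paragraph{Increasing the label information}
In the examples of~\cite{sm}, better labels remove the hard phase. Theorem~\ref{thm:sharp}(iii) shows that this is not a general rule. Additional information can bring a new group of vertices within reach of exhaustive search before it brings them within reach of BP, and this can happen repeatedly.

\paragraph{The shape of the labels}
The edges carry at most $\lambda/4$ nats per vertex about the spins. For $\eta<1/2$, Theorem~\ref{thm:half} says that with the best choice of $k$ labels, BP can remove a residual entropy of a fraction $1-1/k$ of this amount, and no more. The best labels have equally spaced log-odds, so that each class, once identified, makes the next one identifiable. For comparison, the proof shows that if a fraction $1-\eta$ of the spins is simply revealed, BP needs $\Lambda\ge2/(1-\eta)$.

The mechanism is analogous to power allocation in sparse superposition codes~\cite{jb,rgv}. The constant $4$ in $\Lambda_{opt}$ is familiar from the all-or-nothing transition without labels~\cite{bmr}.

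\section{Proof of Theorem~\ref{thm:count}}
We write $G''$ as an explicit function smoothed by a sum of exponential random variables. We count the zeros of that function by Laguerre's form of Descartes' rule of signs, and show that the smoothing creates no zeros. Both devices are classical in the theory of total positivity~\cite{karlin}. We then transfer the count to finite degree.

We use two consequences of Rolle's theorem.
\begin{enumerate}
\item[(R1)] If $f$ has at least $k$ zeros in an interval and $s\in\mathbb R$, then $f'+sf$ has at least $k-1$ zeros there. It has at least $k$ if the interval is $[\alpha_0,\infty)$ and $e^{s\alpha}f(\alpha)\to0$ at infinity.
\item[(R2)] If $f_n\to f$ in $C^{k}$ on a compact interval and every $f_n$ has at least $k$ zeros, then so has $f$.
\end{enumerate}
For (R2), pass to a subsequence along which the zeros converge. If $j$ of them have the same limit, then each of $f_n,\dots,f_n^{(j-1)}$ has a zero tending to that limit.

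Put $\omega_\ell=\sqrt{v\mu(\ell)\nu(\ell)}$. Let $E_1,E_2,\dots$ be independent exponential variables, where $E_k$ has rate $\gamma_k=(2k+1)^2/8$, and put $\Theta_k=\sum_{j\ge k}E_j$. Sums involving $\omega_\ell$ run over the noisy labels.

\begin{lemma}\label{lem:rep}
For $\alpha>0$,
\[
G''(\alpha)=\frac{\pi\lambda}{8v^2}\,e^{-\alpha/8}\,\E\, g(\alpha+\Theta_1),\qquad
g(t)=\frac1{2t^2}\sum_\ell\omega_\ell\,\varphi_t(x_\ell)\Big(x_\ell^2-t-\frac{t^2}4\Big).
\]
\end{lemma}
\begin{proof}
Let $\chi(x)=1/(2\cosh(x/2))$ and $D=\frac12\partial_x^2-\frac18$. Since $(\chi')^2=\chi^2/4-\chi^4$,
\begin{equation}\label{eq:D}
D\chi^k=\frac{k^2-1}8\,\chi^k-\frac{k(k+1)}2\,\chi^{k+2}.
\end{equation}
For noisy $\ell$, the joint density of $(\sigma,L,Y_\alpha)$ at $(\pm,\ell,y)$ is $\omega_\ell\, e^{\pm(x_\ell+y)/2}e^{-\alpha/8}\varphi_\alpha(y)$. Therefore
\[
v-\Var(X_\alpha)=\E[X_\alpha(1-X_\alpha)]=e^{-\alpha/8}\sum_\ell\omega_\ell\,(\varphi_\alpha*\chi)(x_\ell).
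\]
By the heat equation, differentiating in $\alpha$ replaces $\chi$ by $D\chi=-\chi^3$. Thus
\begin{equation}\label{eq:Gprime}
G'(\alpha)=\frac{\lambda}{v^2}\,e^{-\alpha/8}\sum_\ell\omega_\ell\,(\varphi_\alpha*\chi^3)(x_\ell)=B\,\E_+[X_\alpha(1-X_\alpha)^2].
\end{equation}
The Fourier transform of $\chi$ is $\pi/\cosh(\pi\xi)$. By the product formula for $\cosh$, that of $\chi^3=-D\chi$ is
\[
\frac\pi8\,\frac{1+4\xi^2}{\cosh(\pi\xi)}=\frac\pi8\prod_{k\ge1}\Big(1+\frac{\xi^2}{2\gamma_k}\Big)^{-1}=\frac\pi8\,\E\, e^{-\xi^2\Theta_1/2}.
\]
(This representation as a Gaussian mixture is a special case of~\cite{bks}.) Hence $\varphi_\alpha*\chi^3=\frac\pi8\E\,\varphi_{\alpha+\Theta_1}$. Insert this in~\eqref{eq:Gprime} and differentiate once more, using $\partial_t\varphi_t(x)=\varphi_t(x)(x^2-t)/(2t^2)$.
\end{proof}

\begin{lemma}\label{lem:zeros}
Each of $g$ and $G''$ has at most $2m-1$ zeros in $(0,\infty)$.
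\end{lemma}
\begin{proof}
Let $s_1<\dots<s_m$ be the values of $x_\ell^2/2$, and let $w_j>0$ be the sum of the $\omega_\ell$ belonging to $s_j$. In the variable $\theta=1/t$, the function $g$ is a positive smooth multiple of
\[
\sum_jw_j\Big(2s_j-\frac1\theta-\frac1{4\theta^2}\Big)e^{-\theta s_j}
=\sum_j2w_js_je^{-\theta s_j}-\int_{s_1}^\infty e^{-\theta s}K(s)\,\dd s,
\]
where $K(s)=\sum_{j:s_j<s}w_j\big(1+(s-s_j)/4\big)>0$. Apply the operator $(\partial_\theta+s_1)\prod_{j\ge2}(\partial_\theta+s_j)^2$. It annihilates the sum on the right and leaves
\[
\int_{s_1}^\infty(s-s_1)\prod_{j\ge2}(s-s_j)^2\,e^{-\theta s}K(s)\,\dd s>0 .
\]
The operator has $2m-1$ factors, so (R1) proves the claim for $g$.

Now let $f_k(\alpha)=\E\, g(\alpha+\Theta_k)$, and suppose that $f_1$ has $2m$ zeros in $[\alpha_0,\infty)$ for some $\alpha_0>0$. On this interval $g$ and each of its derivatives is bounded. Conditioning on $E_k$ gives
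\[
e^{-\gamma_k\alpha}f_k(\alpha)=\gamma_k\int_\alpha^\infty e^{-\gamma_kt}f_{k+1}(t)\,\dd t,
\]
so that $f_k'-\gamma_kf_k=-\gamma_kf_{k+1}$. By the second part of (R1), every $f_k$ has at least $2m$ zeros in $[\alpha_0,\infty)$.

There is $t_0$ with $g<0$ on $[t_0,\infty)$, so these zeros all lie in $[\alpha_0,t_0]$. Since $\E\Theta_k\to0$, we have $f_k\to g$ in $C^{2m}[\alpha_0,t_0]$. By (R2), $g$ has $2m$ zeros, a contradiction. Lemma~\ref{lem:rep} now gives the claim for $G''$.
\end{proof}

We turn to finite degrees, and assume $\mu\ne\nu$ in the next three lemmas. Gaussian approximation of such recursions goes back to~\cite{sly}. To count fixed points near tangencies, we need the approximation to hold together with its derivatives.

Let $R=2\max(\tau_+,|\tau_-|)$. We identify mean-zero measures with their moments of order at least two, and use the norms
\[
\|\zeta\|_{r}=\sum_{j\ge2}|M_j(\zeta)|r^{-j},\qquad \|P\|=\sup_{j\ge2}|M_j(P)|R^{-j}.
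\]

\begin{lemma}\label{lem:smooth}
For every $k\ge1$ there is $r>0$ with the following property. On the convex cone of finite mean-zero measures on $[-r/2,r/2]$, the map $\mathcal E$ has derivatives of orders $1,\dots,k$ along segments. They are multilinear maps of norm at most $2$ from $\|\cdot\|_r$ to $\|\cdot\|$.
\end{lemma}
\begin{proof}
Let $\Pi$ be a Poisson process with intensity $\zeta$, and put
\[
W_\pm^\ell=\mathbb P(\sigma=\pm,L=\ell)\prod_{u\in\Pi}(1+\tau_\pm u).
\]
As $\zeta$ has mean zero, the product is the likelihood ratio of the intensity $(1+\tau_\pm u)\zeta(\dd u)$ against $\zeta$. So $\sum_\ell\E[W_+^\ell+W_-^\ell]=1$, and
\[
M_j(\mathcal E(\zeta))=\sum_\ell\E\Big[(W^\ell_++W^\ell_-)\Big(\frac{\tau_+W^\ell_++\tau_-W^\ell_-}{W^\ell_++W^\ell_-}\Big)^j\Big].
\]
For $i\le k$, let $\Phi_j(u_1,\dots,u_i)$ be the right side with the points $u_1,\dots,u_i$ added to $\Pi$. Choose $r$ so that any product of at most $k$ factors $1+\tau_\pm u$, with complex $|u|\le r$, is within $1/3$ of one. Then $\Phi_j$ is holomorphic and bounded by $2R^j$ on the polydisc of radius $r$. By Cauchy's estimate, its coefficient of $u_1^{n_1}\cdots u_i^{n_i}$ has modulus at most $2R^jr^{-n_1-\dots-n_i}$.

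Differentiating the Poisson series shows that the derivative of $\E f(\Pi)$ in a direction $\delta$ is $\int\E[f(\Pi\cup\{u\})-f(\Pi)]\,\delta(\dd u)$. Here a point at $0$ has no effect. So the $i$th derivative of $M_j(\mathcal E(\zeta))$ in the directions $\delta_1,\dots,\delta_i$ is the integral, against $\delta_1\otimes\dots\otimes\delta_i$, of those terms of $\Phi_j$ in which all exponents are positive. Terms with an exponent equal to one integrate to zero, because the directions have mean zero. The remaining terms contribute at most $2R^j\|\delta_1\|_r\cdots\|\delta_i\|_r$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Fix $A>0$ and $k\ge1$. For all small $\varepsilon\ne0$ there are laws $P^\alpha$, $\alpha\in[0,A]$, which do not depend on $d$, with the following properties.
\begin{enumerate}
\item[(a)] If $\lambda\le vA$, then $\alpha\mapsto P^\alpha$ is a bijection from the fixed points of $G_\varepsilon(\alpha)=\lambda M_2(P^\alpha)/v$ to the fixed points of $\mathcal B$.
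\item[(b)] As $\varepsilon\to0$, $P^\alpha$ converges weakly to the law of $(X_\alpha-p)/\sqrt v$, uniformly in $\alpha$. Moreover, $G_\varepsilon/\lambda\to G/\lambda$ in $C^k[0,A]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q_0=\Var(X_0)/v>0$, and let $\mathcal P$ be the set of belief laws with $M_2(P)\ge q_0$. This set is convex and compact for $\|\cdot\|$. It contains the range of $\mathcal E$, since the label of the root is observed. For $P\in\mathcal P$ define
\[
\zeta(\alpha,P)=\frac{v\alpha}{\varepsilon^2M_2(P)}\,P_\varepsilon,\qquad\text{so that}\qquad
M_j(\zeta(\alpha,P))=v\alpha\,\varepsilon^{j-2}\,\frac{M_j(P)}{M_2(P)} .
\]
Take $r$ from Lemma~\ref{lem:smooth} for $k+3$ derivatives. The formula for the moments shows that $\zeta$ is a smooth map into $\|\cdot\|_r$, with each derivative bounded uniformly in small $\varepsilon$. The second moment of $\zeta$ does not depend on $P$, so $\zeta$ is $O(\varepsilon)$-Lipschitz in $P$. Therefore $\mathcal T(\alpha,P)=\mathcal E(\zeta(\alpha,P))$ is a contraction of $\mathcal P$ with constant $1/2$ for small $\varepsilon$. Let $P^\alpha$ be its fixed point. We have $\zeta(\alpha,P)=d\cdot P_\varepsilon$ exactly when $\alpha=\lambda M_2(P)/v$, and this value is at most $A$. This proves (a).

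Under $\zeta=\zeta(\alpha,P)$, the log-likelihood ratio of the observed Poisson process is a compound Poisson sum with jumps
\[
\log\frac{1+\tau_+u}{1+\tau_-u}=\frac1{\sqrt v}\Big(u-\frac{\tau_++\tau_-}2u^2\Big)+O(|u|^3),\qquad u=O(\varepsilon).
\]
Since $M_1(\zeta)=0$ and $M_2(\zeta)=v\alpha$, given $\sigma=\pm$ it has mean $\pm\alpha/2+O(\varepsilon)$ and variance $\alpha+O(\varepsilon)$. It therefore converges in law to $Y_\alpha$, uniformly in $\alpha$ and $P$. This gives the weak convergence in (b), and the uniform convergence of $G_\varepsilon/\lambda$.

By the contraction property, $P^\alpha$ is Lipschitz in $\alpha$. Taylor's formula along segments then shows that it is differentiable, with
\[
\partial_\alpha P^\alpha=\big(I-\partial_P\mathcal T(\alpha,P^\alpha)\big)^{-1}\partial_\alpha\mathcal T(\alpha,P^\alpha).
\]
The inverse has norm at most $2$. Differentiating this identity $k$ more times and using Lemma~\ref{lem:smooth}, we see that the first $k+1$ derivatives of $P^\alpha$ are bounded uniformly in $\varepsilon$. The Arzel\`a-Ascoli theorem gives convergence in $C^k$.
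\end{proof}

For large $\lambda$ we adapt the argument with the Bhattacharyya coefficient from~\cite{acgp}.

\begin{lemma}\label{lem:large}
There is $\bar\lambda=\bar\lambda(p,\mu,\nu)$ such that $\mathcal B$ has one fixed point whenever $\lambda\ge\bar\lambda$.
\end{lemma}
\begin{proof}
Let $\psi(z)=\sqrt{(1+\tau_+z)(1+\tau_-z)}$ and $Z(P)=\int\psi\,\dd P$. This coefficient is multiplicative over conditionally independent observations, so
\[
Z(\mathcal B(P))=\Big(\sum_\ell\sqrt{\mu(\ell)\nu(\ell)}\Big)\exp\Big(-d\int(1-\psi(\varepsilon z))\,P(\dd z)\Big).
\]
We have $-\psi''=\psi^{-3}/(4v)\ge2\sqrt v$, and hence $Z(P^{\min})\le e^{-\sqrt vq_0\lambda}$.

The function $\psi(\varepsilon z)^2$ is concave and nonnegative on $[\tau_-,\tau_+]$, and equals one at $0$. So $\psi(\varepsilon z)^2\ge\min_\pm(1+\tau_\pm z)\ge v\psi(z)^2$. It follows that $v^{-3/2}\varepsilon^2\psi(z)-\psi(\varepsilon z)$ is concave. With $\Delta=Z(P^{\min})-Z(P^{\max})\ge0$, the convex order and $1-e^{-x}\le x$ give
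\[
\Delta\le Z(P^{\min})\,d\int\psi(\varepsilon z)\,(P^{\min}-P^{\max})(\dd z)\le v^{-3/2}\lambda e^{-\sqrt vq_0\lambda}\Delta .
\]
For large $\lambda$ this forces $\Delta=0$. As $\psi$ is strictly concave, $P^{\min}=P^{\max}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Part (i) follows from Lemma~\ref{lem:zeros} and Rolle's theorem. These also show that $G(\alpha)-\alpha$ has at most $2m+1$ zeros in $(0,\infty)$, with multiplicity.

For (ii), note that $J(\alpha)=\lambda\alpha/G(\alpha)$ does not depend on $\lambda$, and that the fixed points are the solutions of $J(\alpha)=\lambda$. The derivative $J'$ has the sign of $G-\alpha G'$. The latter has derivative $-\alpha G''$, and so has at most $2m$ zeros. Since $J(0)=0$, $J'(0)>0$ and $J(\infty)=\infty$, the function $J$ has at most $m$ maximal closed intervals of decrease. Their images are exactly the values that $J$ takes more than once.

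Suppose that (iii) fails along a sequence with $d\to\infty$. By Lemma~\ref{lem:large} we may assume that $\lambda$ converges, so that $\varepsilon\to0$. By Lemma~\ref{lem:reduce} and (R2), at the limiting value of $\lambda$ the function $G(\alpha)-\alpha$ has at least $2m+2$ zeros in $[0,\infty)$. This is impossible if the limit is $0$. Otherwise $G(0)>0$, and we contradict the first paragraph.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clm}]
Here $m=1$ and $\chi(x_\ell)^2=v$. From~\eqref{eq:D} and~\eqref{eq:Gprime},
\[
G'(0)=\lambda,\qquad G''(0)=\lambda(1-6v),\qquad G'''(0)=\lambda(1-24v+90v^2).
\]
The last value is $-\lambda/2$ at $v=1/6$. By Lemmas~\ref{lem:rep} and~\ref{lem:zeros}, $G''$ is eventually negative and has at most one positive zero, which is then simple.

If $v\ge1/6$, it follows that $G''<0$ on $(0,\infty)$, so $G(\alpha)/\alpha$ decreases from $\lambda$ to $0$. If $v<1/6$, then $G''$ is first positive and then negative. Since $(\alpha G'-G)'=\alpha G''$, the ratio $G(\alpha)/\alpha$ increases from $\lambda$ to a maximum, which we write as $\lambda/\lambda_{sp}$, and then decreases to $0$. In both cases the ratio has no other positive critical point. At a positive fixed point its derivative has the sign of $G'-1$. All claims follow.
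\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}
When the log-odds of the labels are far apart, $G$ resembles a staircase. Consider a sequence of models and a scale $N\to\infty$, with $p\to0$ and $\lambda=2\beta pN$ for a fixed $\beta>0$. Suppose that the law of $\max(-x_L,0)/N$ under $\mu$ converges to a law with distribution function $F$, and put $\Gamma=\beta F$. Given $\sigma=+$, the log-odds of $X_{2zN}$ equal $x_L+zN+\mathcal N(0,2zN)$. So by~\eqref{eq:G}, at every continuity point $z>0$ of $F$,
\begin{equation}\label{eq:stair}
\E_+X_{2zN}\to F(z),\qquad \frac{G(2zN)}{2N}\to\Gamma(z).
\end{equation}

We use such sequences of a special form, which we call \emph{staircase families}. Fix a distribution $\mu$ on finitely many labels, each with a \emph{level} $y_\ell\ge0$. Labels of level $0$ reveal spin $+$. For the other labels put $\nu(\ell)=\frac p{1-p}\mu(\ell)e^{y_\ell N}$, so that $x_\ell=-y_\ell N$. This requires
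\begin{equation}\label{eq:norm}
\sum_{\ell:y_\ell>0}\mu(\ell)e^{y_\ell N}\le\frac{1-p}p .
\end{equation}
Any remaining mass of $\nu$ is put on labels that reveal spin $-$. Label $\ell$ contributes to $\Gamma$ a step of \emph{height} $\beta\mu(\ell)$ at $y_\ell$. We call $z>0$ a \emph{crossing} if $\Gamma(z-)\le z\le\Gamma(z)$.

\begin{lemma}\label{lem:easy}
Suppose that a staircase family has $\Gamma(0)>0$ and exactly one crossing $z^*$, which is not a level. Then for large $N$ the function $G$ has a unique fixed point $\alpha_\infty$, and $\alpha_\infty/(2N)\to z^*$. For such $N$, BP is optimal for all large $d$.
\end{lemma}
\begin{proof}
We have $G(0)/(2N)\ge\Gamma(0)-o(1)$. By~\eqref{eq:stair} and the monotonicity of $G$, every limit point of fixed points divided by $2N$ is a crossing. So all fixed points equal $2N(z^*+o(1))$.

For $\alpha/(2N)$ in a neighborhood of $z^*$, the log-odds of $X_\alpha$ given $\sigma=+$ exceed a constant multiple of $N$ in absolute value, except with exponentially small probability. As $B=O(N)$, equation~\eqref{eq:Gprime} gives $G'\to0$ uniformly in that neighborhood. Hence $G(\alpha)-\alpha$ has a single zero, which is simple. By Lemma~\ref{lem:reduce}, $\mathcal B$ has one fixed point for large $d$, and~\eqref{eq:sandwich} applies.
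\end{proof}

\begin{lemma}\label{lem:hard}
Suppose that a label $\ell$ of a staircase family has level $y>0$ and height $h>2y$. Let $S$ span the largest number of edges among all sets of $\lfloor p\mu(\ell)n\rfloor$ vertices with label $\ell$.
\begin{enumerate}
\item[(a)] For large $N$ and then large $d$, w.h.p.\ a fraction $1-O(N^{-1/2})$ of the vertices of $S$ has spin $+$.
\item[(b)] If also $\Gamma(z)<z$ for some $z\in(0,h)$ that is not a level, then BP is suboptimal for large $N$ and then large $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\rho=p\mu(\ell)$, and condition on the spins and labels. W.h.p.\ the vertices with label $\ell$ consist of a set $C$ of $\rho n+o(n)$ vertices with spin $+$ and of $\rho e^{yN}n+o(n)$ others. Write $e(U)$ for the number of edges inside a set $U$. If a fraction $\phi$ of a candidate set $U$ lies in $C$, then
\begin{equation}\label{eq:mean}
\E\, e(U)=\tfrac12d\rho^2n\big(1+\varepsilon(\phi-p)^2/v\big)+o(n).
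\end{equation}
From $\binom ij\le(ei/j)^j$, the number of such candidates is at most $\exp(\rho n[(1-\phi)yN+1.7])$ for large $n$.

By Bernstein's inequality, a sum $W$ of independent indicators satisfies $|W-\E W|\le\sqrt{2s\E W}+s$ with probability at least $1-2e^{-s}$. We apply this to $e(U\cap C)$ with $s=\rho n$, which covers all subsets of $C$. We also apply it to $e(U)-e(U\cap C)$ with $s=\rho n[(1-\phi)yN+2]$. The latter count involves $(1-\phi^2)\rho^2n^2/2+O(n)$ pairs, and each pair is an edge with probability $(1+O(\varepsilon))d/n$. So for large $d$, w.h.p.\ all candidates satisfy
\[
|e(U)-\E\, e(U)|\le n\rho\sqrt{d\rho}\,\Big((1-\phi)\sqrt{(1+\phi)yN}+3\Big).
\]
Now let $\phi$ be the fraction for $S$, and compare $S$ with a candidate whose fraction is $1-o(1)$. Using~\eqref{eq:mean} and $\sqrt{\lambda\rho}/v=\sqrt{B\mu(\ell)}$, we obtain
\[
(1-\phi)\Big(\tfrac12\sqrt{B\mu(\ell)}\,(1+\phi-2p)-\sqrt{(1+\phi)yN}\Big)\le7 .
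\]
Since $B\mu(\ell)\sim2hN$, the second factor is at least $(\sqrt{h/2}-\sqrt y-o(1))\sqrt N$. This proves (a).

For (b), choose $\kappa\in(0,1)$ with $\kappa^2h>z$. For large $N$,
\[
G(2zN)<2zN<\alpha':=\kappa^2B\mu(\ell).
\]
By Lemma~\ref{lem:reduce}, for large $d$ the map $\mathcal B$ has a fixed point $P^\alpha$ with $\alpha<2zN$. Hence $\limsup_d\suc(P^{\min})\le\suc(2zN)$.

To do better, estimate $\sigma_i$ by computing $S$ in the graph without $i$ and counting the neighbors of $i$ in $S$. By (a), w.h.p.\ $\phi-p\ge\kappa$. Given the spins and $S$, the count is independent of $L_i$, and is asymptotically Poisson with mean $d\rho(1+\varepsilon\tau_i(\phi-p)/\sqrt v)$. Subtract $d\rho$ and divide by $\sqrt{d\rho}$. As $d\to\infty$, the result approaches a Gaussian with variance one and mean $\tau_i(\phi-p)\sqrt{\lambda\rho/v}$.

If $\phi-p=\kappa$, the two possible means differ by $\sqrt{\alpha'}$, so the likelihood ratio test has success probability $\suc(\alpha')$. For each label this is a threshold test, and both of its errors decrease when $\phi$ increases. Thus
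\[
\liminf_d\liminf_nP_{succ}(T^{opt})\ge\suc(\alpha')>\suc(2zN).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In each part we first fix $N$ large and then take $d$ large.

(i) Take $m$ labels with heights $1$ and levels $\frac12,\frac32,\dots,m-\frac12$, and define $p$ by equality in~\eqref{eq:norm}. By~\eqref{eq:stair}, $G(2zN)-2zN$ is positive at $z=j-\frac14$ for $1\le j\le m$, and negative at $z=j+\frac14$ for $0\le j\le m$. It is also positive at $z=0$. This gives $2m+1$ sign changes, which $G_\varepsilon$ inherits. Lemma~\ref{lem:reduce} and Theorem~\ref{thm:count} show that $G$ and $\mathcal B$ have exactly $2m+1$ fixed points.

(ii) Take labels $0,\dots,m$ with heights $s\,10^i$, where $y_0=0$ and $y_i=10^{3i}$ for $i\ge1$. Define $p$ by equality in~\eqref{eq:norm}. Then $p,\mu,\nu$ do not depend on $s$, and $\lambda$ is proportional to $s$.

First let $s=20\cdot10^{2j}$ with $0\le j\le m$. For $1\le i\le j$ we have $\Gamma(y_i-)\ge s\,10^{i-1}>y_i$. For $i>j$ we have $\Gamma(y_i)\le\frac{10}9s\,10^i<y_i$. So $\Gamma(y_j)$ is the only crossing, and it is not a level. By Lemma~\ref{lem:easy}, BP is optimal.

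Next let $s=3\cdot10^{2j}$ with $1\le j\le m$. Label $j$ has height $3y_j$, and $\Gamma(y_j/2)\le y_j/3$. By Lemma~\ref{lem:hard}, BP is suboptimal. The two sequences of values of $s$ interlace, as required.

(iii) Take labels $0,\dots,m$ with heights $10^i$. Start with $y_0=0$ and $y_i=2\cdot10^m$ for $i\ge1$, and define $p$ by equality in~\eqref{eq:norm}. For $j=1,\dots,m$ in turn, first lower $y_j$ to $10^j/3$, and then to $0$. Each step amounts to revealing the spins of some or all of the $-$ vertices with label $j$. It leaves $p$ and $\lambda$ unchanged.

When $y_j=10^j/3$, label $j$ has height $3y_j$ and $\Gamma(y_j/2)\le y_j/3$, so BP is suboptimal by Lemma~\ref{lem:hard}. At the other stages every positive level exceeds the total height $\beta$. Then $\Gamma(0)$ is the only crossing, and BP is optimal by Lemma~\ref{lem:easy}.
\end{proof}

\section{Proof of Theorem~\ref{thm:half}}
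Put $N=\log(1/p)$ and $\beta=\Lambda/2$. We first express $\eta$ through the levels.

\begin{lemma}\label{lem:entropy}
Along a subsequence, the law of $\max(-x_L,0)/N$ under $\mu$ converges to a law $F$ on $[0,1]$. Along any such subsequence, $H(\sigma\mid L)/H(\sigma)$ converges to the mean of $F$.
\end{lemma}
\begin{proof}
If $-x_\ell>N+t$, then $\mu(\ell)\le e^{-t}\nu(\ell)$. So $\mu(-x_L>N+t)\le e^{-t}$. This gives tightness, uniform integrability and the bound on the support. Furthermore,
\[
H(\sigma\mid L)=\sum_\ell\big[p\mu(\ell)\log(1+e^{-x_\ell})+(1-p)\nu(\ell)\log(1+e^{x_\ell})\big]=p\,\E_+\max(-x_L,0)+O(p),
\]
because the second term in the bracket is at most $p\mu(\ell)$. Finally, $H(\sigma)\sim pN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
\emph{The optimal threshold.} Write $\mathcal G$ for the graph and $\boldsymbol\sigma,\boldsymbol L$ for all spins and labels. The information $I(\boldsymbol\sigma;\mathcal G\mid\boldsymbol L)$ is at most the expected divergence of the law of $\mathcal G$ given $\boldsymbol\sigma$ from the Erd\H{o}s-R\'enyi law with edge probability $d/n$. Therefore
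\[
\limsup_n\tfrac1nI(\boldsymbol\sigma;\mathcal G\mid\boldsymbol L)\le\tfrac d2\,\E\big[(1+\varepsilon\tau_1\tau_2)\log(1+\varepsilon\tau_1\tau_2)\big],
\]
which tends to $\lambda/4$ as $d\to\infty$. If some estimator finds the community, Fano's inequality gives $\frac1nH(\boldsymbol\sigma\mid\mathcal G,\boldsymbol L)=o(pN)$. So $H(\sigma\mid L)\le\lambda/4+o(pN)$, that is, $\Lambda\ge4\eta$.

Conversely, let $\Lambda>4\eta$, and take the staircase family in which $\mu$ sits on one label of level $\eta$. It satisfies~\eqref{eq:norm} for small $p$, and~\eqref{eq:eta} by Lemma~\ref{lem:entropy}. Its height is $\beta>2\eta$, so the set $S$ of Lemma~\ref{lem:hard} finds the community.

\emph{Lower bounds for BP.} The limiting error of BP is $\E\min(X,1-X)$ with $X=X_{\alpha_\infty}$. This lies between $\E[X(1-X)]=p(1-\E_+X)$ and twice that value. Thus BP finds the community if and only if $\E_+X_{\alpha_\infty}\to1$.

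Suppose that it does, and take $F$ from Lemma~\ref{lem:entropy}. If $\beta F(z)<z$ at a continuity point $z>0$, then~\eqref{eq:stair} gives $\alpha_\infty\le2zN$, and then $\E_+X_{\alpha_\infty}\le F(z)+o(1)$. So $F(z)=1$. We conclude that $F(z)\ge\min(1,z/\beta)$ for all $z>0$, and hence
\begin{equation}\label{eq:area}
\eta=\int_0^1(1-F(z))\,\dd z\le\int_0^1\min(1,\beta u)\,\dd u=
\begin{cases}\Lambda/4,&\Lambda\le2,\\ 1-1/\Lambda,&\Lambda\ge2.\end{cases}
\end{equation}
This is the claimed lower bound on $\Lambda_{BP}$.

If $\mu$ is supported on at most $k$ labels, then $F$ consists of at most $k$ atoms $y_j$, with masses $u_j$. The bound on $F$ gives $y_j\le\beta F(y_j-)$. Therefore
\[
\eta\le\beta\sum_ju_jF(y_j-)=\frac\beta2\Big(1-\sum_ju_j^2\Big)\le\frac\Lambda4\Big(1-\frac1k\Big).
\]

\emph{Labels that attain these bounds.} Suppose that
\begin{equation}\label{eq:disc}
\frac1k\sum_{j=0}^{k-1}\min(1,\beta j/k)>\eta .
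\end{equation}
This holds for large $k$ whenever $\eta$ is strictly below the right side of~\eqref{eq:area}. For fixed $k$ and $\eta<1/2$, it holds whenever $\Lambda>4\eta k/(k-1)$. Indeed, at $\Lambda=4\eta k/(k-1)$ every $\beta j/k$ is less than one, and the left side equals $\eta$.

Take the staircase family with $\mu$ uniform on $k$ labels of levels $y_j=\kappa\min(1,\beta j/k)$, $0\le j<k$. By~\eqref{eq:disc} we can choose $\kappa\in(0,1)$ so that the mean level is $\eta$. All levels are less than one, so~\eqref{eq:norm} holds for small $p$. We have $\Gamma(0)>0$ and $\Gamma(y_j-)\ge\beta j_0/k>y_j$ for $j\ge1$, where $j_0$ is the first index with $y_{j_0}=y_j$. So the only crossing is $\beta$, which exceeds every level. Lemma~\ref{lem:easy} and~\eqref{eq:stair} give $\E_+X_{\alpha_\infty}\to1$.
\end{proof}

\section{Conclusion}
At large degree, the largest number of BP fixed points that $m$ label values can produce in the two-community SBM is $2m+1$. Each noisy label can add a hard phase, and more label information need not bring BP closer to the optimum. The same effect can be put to use: for a small community, graded labels that carry half of the entropy let BP work down to the information-theoretic limit.

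Several questions remain. Our count for $\mathcal B$ needs $d\ge d_0$, and we do not know whether it holds at every degree. The examples with many fixed points use a very small community, and it would be interesting to find the largest possible number for a given $p$. Our hard phases separate local algorithms from exhaustive search, and we have not proved hardness for other efficient algorithms. Finally, with more than two communities the recursion is matrix-valued, and a rule of signs would require a new idea.

\begin{thebibliography}{99}
\bibitem{acgp} E. Abbe, E. Cornacchia, Y. Gu and Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. arXiv:2101.12601, 2021.
\bibitem{bmr} J. Barbier, N. Macris and C. Rush. All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation. In \emph{NeurIPS}, 2020.
\bibitem{bks} O. Barndorff-Nielsen, J. Kent and M. S{\o}rensen. Normal variance-mean mixtures and $z$ distributions. \emph{Int. Stat. Rev.}, 50, 1982.
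\bibitem{clm} F. Caltagirone, M. Lelarge and L. Miolane. Recovering asymmetric communities in the stochastic block model. arXiv:1610.03680, 2016.
\bibitem{dkmz} A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E}, 84, 2011.
\bibitem{gp} Y. Gu and Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688, 2023.
\bibitem{jb} A. Joseph and A. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. \emph{IEEE Trans. Inf. Theory}, 60, 2014.
\bibitem{karlin} S. Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
\bibitem{lm} M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Relat. Fields}, 173, 2019.
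\bibitem{ln} W. Liu and N. Ning. Large degree asymptotics and the reconstruction threshold of the asymmetric binary channels. \emph{J. Stat. Phys.}, 174, 2019.
\bibitem{mas} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. In \emph{STOC}, 2014.
\bibitem{mmu} C. M\'easson, A. Montanari and R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE Trans. Inf. Theory}, 54, 2008.
\bibitem{mns1} E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Relat. Fields}, 162, 2015.
\bibitem{mns2} E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. \emph{Combinatorica}, 38, 2018.
\bibitem{mx} E. Mossel and J. Xu. Local algorithms for block models with side information. arXiv:1508.02344, 2015.
\bibitem{mx2} E. Mossel and J. Xu. Density evolution in the degree-correlated stochastic block model. arXiv:1509.03281, 2015.
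\bibitem{rsz} F. Ricci-Tersenghi, G. Semerjian and L. Zdeborov\'a. Typology of phase transitions in Bayesian inference problems. \emph{Phys. Rev. E}, 99, 2019.
\bibitem{rgv} C. Rush, A. Greig and R. Venkataramanan. Capacity-achieving sparse superposition codes via approximate message passing decoding. \emph{IEEE Trans. Inf. Theory}, 63, 2017.
\bibitem{sly} A. Sly. Reconstruction for the Potts model. \emph{Ann. Probab.}, 39, 2011.
\bibitem{sm} C. Stegehuis and L. Massouli\'e. Efficient inference in stochastic block models with vertex labels. arXiv:1806.07562, 2018.
\bibitem{yp} Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.
\end{thebibliography}
\end{document}
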